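# On the Monotonicity of the Error of Optimally Regularized Large Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional error of the support vector machine (SVM) is given by an implicit system of equations, whose dependence on the sample size has mostly been studied numerically. This paper proves that optimal regularization removes sample-wise double descent in the classification of two Gaussian classes. For balanced classes with a general common covariance matrix, the limiting error of the optimally regularized classifier is non-increasing in the number of samples. This holds for every loss with a log-concave negative derivative, including the hinge, logistic and exponential losses. For the SVM with one cost per class, the result extends to unequal class sizes and unequal covariances: additional samples from either class can always be used to lower both class errors. For balanced isotropic classes, we prove that the SVM error decreases with the sample size at every fixed margin parameter, and increases with that parameter. Counterexamples show that the tuning, the class costs and the condition on the loss cannot be dropped.

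## I. Introduction

One expects a classifier to improve when it receives more training data. In high dimension this can fail, a phenomenon closely related to double descent [2]. Empirical risk minimizers can have non-monotone learning curves even in low dimension [4], and deciding which learners are monotone was posed as an open problem in [3].

Nakkiran et al. [5] proposed that the effect disappears when the regularization is well tuned. They proved this for ridge regression with isotropic Gaussian covariates, conjectured it for general covariance, and observed it in experiments on classification tasks. Patil and Du [6] proved the conjecture for ridge regression in the proportional regime. Both proofs use the closed form of the ridge estimator. Monotonicity can also be enforced by wrapping a learner in a procedure that may discard samples [7], [8], but this says nothing about the learner itself.

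Large margin classifiers have no closed form. Their limiting error on Gaussian mixtures has been derived by the replica method [9], by leave-one-out arguments [10], by message passing [13], and by the convex Gaussian min-max theorem (CGMT) [1], [11], [12], [14]. Kammoun and Alouini [1] analyzed the SVM for isotropic classes in order to understand the role of the sample size and of the margin parameter. Their plots indicate that the error decreases with the former and increases with the latter.

For balanced isotropic classes, infinite regularization is optimal [12], so the tuned error is explicit. For a general covariance matrix neither the best parameter nor the resulting error is explicit. To our knowledge, monotonicity of the tuned error has not been proved there for any of the standard non-quadratic losses.

We prove three monotonicity results.

1. For balanced classes with a general common covariance, the optimally regularized error is non-increasing in the sample size. The theorem covers the SVM, logistic regression and the exponential loss.
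2. For the SVM with class costs, the same principle holds for unequal class sizes and covariances, and for each class size separately. Undersampling is known to help some classifiers on imbalanced data [15], [16], and class-sensitive losses are an alternative to it [17]. We show that an undersampled SVM is always beaten by a suitably tuned SVM that keeps all the data.
3. In the balanced model of [1], both observed trends hold for all parameter values, and every soft-margin SVM beats the hard-margin SVM.

Section II describes the model and Section III states the results. Section IV gives counterexamples. The proofs are in Section V, and the inequalities on which they rest are in the Appendix.

## II. Problem formulation

### A. Data and classifier

For $c\in\{0,1\}$, we observe $n_c$ independent vectors $\mathbf x_i\sim\mathcal N(y_c\boldsymbol\mu,\boldsymbol\Sigma_c)$ in $\mathbb R^p$, with label $y_c=2c-1$. They form the class $\mathcal C_c$. Taking opposite means loses no generality, because the intercept is not penalized. Given costs $C_0,C_1>0$, the classifier is $\operatorname{sign}(\hat{\mathbf w}^T\mathbf x+\hat b)$, where

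$$
(\hat{\mathbf w},\hat b)\in\arg\min_{\mathbf w,b}\ \frac12\|\mathbf w\|^2+\frac1p\sum_{c}C_c\sum_{i\in\mathcal C_c}\ell\big(y_c(\mathbf w^T\mathbf x_i+b)\big). \tag{1}
$$

The soft-margin SVM of [1] has $\ell(v)=(1-v)_+$ and $C_0=C_1=\tilde\tau/2$, where $\tilde\tau$ is its margin parameter.

### B. Losses

Throughout, $\ell:\mathbb R\to[0,\infty)$ is convex and non-increasing. We write $L=-\ell'$, understood as an interval at a kink. We assume that $L(v)>0$ for some $v>0$, and that $L$ grows at most exponentially at $-\infty$.

The loss is **admissible** if $L$ is log-concave. The following losses are admissible.

| Loss | $\ell(v)$ | $L(v)$ |
|---|---|---|
| hinge | $(1-v)_+$ | $\mathbf 1_{\{v<1\}}$ |
| squared hinge | $(1-v)_+^2$ | $2(1-v)_+$ |
| logistic | $\log(1+e^{-v})$ | $(1+e^v)^{-1}$ |
| exponential | $e^{-v}$ | $e^{-v}$ |

For an admissible loss, $L$ is continuous except possibly at $v_{\max}=\sup\{v:L(v)>0\}\in(0,\infty]$. In particular, it is continuous at $0$.

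We denote by $G$ a standard normal variable, by $\varphi$ its density and by $Q$ its tail function. The Mills ratio $\Lambda=Q/\varphi$ decreases strictly to zero and satisfies $z<1/\Lambda(z)$ for all $z$.

## III. Main results

**Assumption A-1.** As $p\to\infty$:

- $n_c/p\to\delta_c\in(0,\infty)$, and the costs are fixed. We put $\delta=\delta_0+\delta_1$.
- $\|\boldsymbol\mu\|\to\mu\in(0,\infty)$, and the eigenvalues of $\boldsymbol\Sigma_0,\boldsymbol\Sigma_1$ lie in $[1/\kappa,\kappa]$ for some fixed $\kappa$.
- For all $\sigma_0,\sigma_1\ge0$, with $\mathbf R=(\mathbf I+\sigma_0\boldsymbol\Sigma_0+\sigma_1\boldsymbol\Sigma_1)^{-1}$, the following limits exist:

$$
\begin{aligned}
A&=\lim\boldsymbol\mu^T\mathbf R\boldsymbol\mu, & B_c&=\lim\boldsymbol\mu^T\mathbf R\boldsymbol\Sigma_c\mathbf R\boldsymbol\mu,\\
t_c&=\lim\tfrac1p\operatorname{tr}\boldsymbol\Sigma_c\mathbf R, & F_{cj}&=\lim\tfrac1p\operatorname{tr}\boldsymbol\Sigma_c\mathbf R\boldsymbol\Sigma_j\mathbf R .
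\end{aligned} \tag{2}
$$

By equicontinuity, the last condition always holds along a subsequence. The limits are positive continuous functions of $(\sigma_0,\sigma_1)$. The two covariances need not commute.

We call $(\delta_0,\delta_1,C_0,C_1)$ a *design*. The *symmetric case* is $\boldsymbol\Sigma_0=\boldsymbol\Sigma_1$, $\delta_0=\delta_1$ and $C_0=C_1=C$.

### A. The limiting error

Consider the following system in $s,\beta_c,\sigma_c\ge0$ and $b\in\mathbb R$:

$$
m=sA,\qquad \alpha_c^2=s^2B_c+\sum_jF_{cj}\beta_j^2, \tag{3}
$$

$$
u_c\in C_cL(v_c),\qquad v_c=m+y_cb-\alpha_cG+t_cu_c, \tag{4}
$$

$$
\delta_c\mathbb Eu_c=\frac s2,\qquad \delta_c\mathbb Eu_c^2=\beta_c^2,\qquad \delta_c\mathbb E[Gu_c]=\sigma_c\alpha_c. \tag{5}
$$

Relation (4) defines $u_c$ uniquely as a non-decreasing, $(\alpha_c/t_c)$-Lipschitz function of $G$. A design is **regular** if the system has a solution with $\alpha_0,\alpha_1>0$. In that case $s,\beta_c,\sigma_c$ and $m$ are positive.

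**Proposition 1.** *Under Assumption A-1:*

*(i) For a regular design, $\boldsymbol\mu^T\hat{\mathbf w}\to m$, $\hat{\mathbf w}^T\boldsymbol\Sigma_c\hat{\mathbf w}\to\alpha_c^2$ and $\hat b\to b$ in probability.*

*(ii) A design is regular if $\delta<1$, or if it is symmetric and the loss is admissible.*

*(iii) If the loss is Lipschitz and the design is not regular, then $\|\hat{\mathbf w}\|\to0$ in probability.*

Systems of this form are known [1], [10], [13], and we claim no novelty for (3)–(5). We prove Proposition 1 in Section V-A because we need it for non-smooth and unbounded losses, together with the existence statements.

Put $\rho_c=m/\alpha_c$. The limiting error on class $c$ is $Q(\rho_c+y_cb/\alpha_c)$.

### B. Balanced classes

In the symmetric case $b=0$ and $\rho_0=\rho_1=\rho$. The error converges to $\varepsilon(\delta,C)=Q(\rho)$.

**Theorem 2.** *Consider the symmetric case with an admissible loss, under Assumption A-1. For all $\delta'>\delta>0$ and all $C>0$, there is $C'>0$ such that*

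$$
\varepsilon(\delta',C')<\varepsilon(\delta,C).
$$

The proof is given in Section V-C.

**Corollary 3.** *The optimally regularized error $\inf_{C>0}\varepsilon(\delta,C)$ is non-increasing in $\delta$.*

The proof also says how to retune: $C'$ is chosen so that the matrix $\mathbf R$ does not change. For the hinge loss this keeps $\delta\,\mathbb P[v_c=1]$ fixed, which is the predicted number of samples per dimension that lie exactly on the margin.

### C. Unequal class sizes and covariances

**Theorem 4.** *Consider the hinge loss and a regular design $(\delta_0,\delta_1,C_0,C_1)$, under Assumption A-1. Let $\delta_0'\ge\delta_0$ and $\delta_1'\ge\delta_1$, with at least one strict inequality. Then there are costs $C_0',C_1'$ such that $(\delta_0',\delta_1',C_0',C_1')$ is regular and*

$$
\rho_0'>\rho_0,\qquad \rho_1'>\rho_1 .
$$

The proof is given in Section V-D. If the intercept is replaced by a decision threshold $zm$, the limiting class errors are $Q((1+y_cz)\rho_c)$. Both are below $1/2$ exactly when $|z|<1$. This gives the following consequence.

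**Corollary 5.** *In Theorem 4, fix any threshold for the first classifier at which both class errors are below $1/2$. Then the second classifier has a threshold at which both class errors are strictly smaller. If $\boldsymbol\Sigma_0=\boldsymbol\Sigma_1$, this holds for every threshold, so the whole ROC curve improves.*

For the last assertion, note that $\rho_0=\rho_1=\rho$ and that the attainable error pairs are $(Q(\rho-z),Q(\rho+z))$, $z\in\mathbb R$.

### D. Isotropic classes

We now take $\boldsymbol\Sigma_0=\boldsymbol\Sigma_1=\mathbf I$ in the symmetric case. After rescaling, this is the balanced model of [1]. For $\delta$ below the separability threshold, let $\varepsilon(\delta,\infty)$ be the limiting error of the hard-margin SVM given by [1, Theorem 2].

**Theorem 6.** *In the symmetric isotropic case:*

*(i) For every admissible loss, $\varepsilon(\delta,C)$ is strictly increasing in $C$.*

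*(ii) For the hinge loss and every fixed $C$, $\varepsilon(\delta,C)$ is strictly decreasing in $\delta$.*

*(iii) The hard-margin error $\varepsilon(\delta,\infty)$ is strictly decreasing in $\delta$, and it exceeds the soft-margin error $\varepsilon(\delta,C)$ for every $C<\infty$.*

The proof is given in Section V-E.

## IV. Counterexamples

**Proposition 7.**

*(a) Tuning is needed. For the hinge loss and any fixed $C$, there is a symmetric model in which $\varepsilon(\delta,C)<\varepsilon(\delta',C)$ for some $\delta<\delta'$.*

*(b) Class costs are needed. Take the hinge loss, isotropic classes with fixed proportions $\pi_0<\pi_1$, equal costs, and $\mu$ small. For $\delta<1$, the limiting error at the best threshold is below $\pi_0$. For large $\delta$, with probability tending to one, $\hat{\mathbf w}=\mathbf 0$ for every value of the cost.*

*(c) Convexity of the loss is not enough. In the symmetric isotropic case, take $\ell(v)=(1-v)_++H(-v)_+$ with $H$ large. For $\delta<1$, the limiting error is below $1/2$. For large $\delta$, with probability tending to one, $\hat{\mathbf w}=\mathbf 0$ for every value of the cost.*

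The proof is given in Section V-F. The degeneracy used in (b) is known in fixed dimension [18]; see also [19]. The loss in (c) is the generalized hinge loss of [20].

## V. Technical proofs

### A. CGMT framework and proof of Proposition 1

Let $\mathbf Z_c,\mathbf g_c,\mathbf h_c$ be independent standard Gaussian matrices and vectors. Let $(\mathbf w,b')$, $\mathbf u_0$ and $\mathbf u_1$ range over compact sets, and let $\psi$ be continuous. Write $\|\mathbf w\|_c=\|\boldsymbol\Sigma_c^{1/2}\mathbf w\|$ and

$$
\mathcal P=\psi+\frac1p\sum_c\mathbf u_c^T\mathbf Z_c\boldsymbol\Sigma_c^{1/2}\mathbf w,\qquad
\mathcal A=\psi+\frac1p\sum_c\Big(\|\mathbf w\|_c\,\mathbf g_c^T\mathbf u_c-\|\mathbf u_c\|\,\mathbf h_c^T\boldsymbol\Sigma_c^{1/2}\mathbf w\Big).
$$

Gordon's inequality [21], [22], applied to each block in turn (see also [14]), gives for every $z$

$$
\begin{aligned}
\mathbb P[\min\max\mathcal P<z]&\le4\,\mathbb P[\min\max\mathcal A\le z],\\
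\mathbb P[\max\min\mathcal P>z]&\le4\,\mathbb P[\max\min\mathcal A\ge z].
\end{aligned} \tag{6}
$$

The minima are over $(\mathbf w,b')$ and the maxima over $\mathbf u$. Problem (1) is the min-max of $\mathcal P$ with

$$
\psi=\frac12\|\mathbf w\|^2-\frac1p\sum_c\sum_{i\in\mathcal C_c}\big[u_i(\boldsymbol\mu^T\mathbf w+y_cb')+\ell_c^*(u_i)\big],\qquad \ell_c^*(u)=\sup_v\,[-uv-C_c\ell(v)].
$$

We also use a smoothed problem, in which independent $\mathcal N(0,\eta^2)$ noise is added to each margin. This appends a frozen coordinate to $\mathbf w$, and so adds $\eta^2$ to $\|\mathbf w\|_c^2$. The *$\eta$-system* is (3)–(5) with $\eta^2$ added to the expression for $\alpha_c^2$.

For any values of $(s,\beta_c,\sigma_c)$, define

$$
\mathbf w^\circ=\mathbf R\Big(s\boldsymbol\mu+p^{-1/2}\sum_c\beta_c\boldsymbol\Sigma_c^{1/2}\mathbf h_c\Big).
$$

In probability, $\boldsymbol\mu^T\mathbf w^\circ\to m$, $\|\mathbf w^\circ\|_c\to\alpha_c$ and $p^{-1/2}\mathbf h_c^T\boldsymbol\Sigma_c^{1/2}\mathbf w^\circ\to\beta_ct_c$. Expanding $\mathbf w^{\circ T}\mathbf R^{-1}\mathbf w^\circ$ shows that $\|\mathbf w^\circ\|^2$ converges to

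$$
W=sm+\sum_c\big(t_c\beta_c^2-\sigma_c(\alpha_c^2-\eta^2)\big). \tag{7}
$$

Hence, for a constant $c_0>0$,

$$
m^2\le\mu^2W,\qquad \frac W\kappa\le\alpha_c^2-\eta^2\le\kappa W,\qquad W\ge c_0\frac{s^2+\beta_0^2+\beta_1^2}{(1+\sigma_0+\sigma_1)^2}. \tag{8}
$$

Steps 1 and 2 prove (i). They also prove its analogue for $\eta>0$ when the loss is Lipschitz.

*1) Reduction to compact sets.* Comparison with $(\mathbf 0,0)$ bounds $\|\hat{\mathbf w}\|$ and the average loss in each class. Since $\ell$ grows at least linearly at $-\infty$, Jensen's inequality bounds $|\hat b|$ by a constant times $1+\max_c\|\bar{\mathbf x}_c\|$, where $\bar{\mathbf x}_c$ is the class average.

For a Lipschitz loss, the dual variables $\hat u_i$ are bounded. For a general loss with $\eta=0$, let $\hat v_i$ be the margin of sample $i$, and let $v_i^-$ be its margin when it is left out of training. The optimality conditions of the two problems give $\hat u_i(\hat v_i-v_i^-)\ge0$, so $\hat u_i\le C_c\max L(v_i^-)$. The leave-one-out solution is independent of $\mathbf x_i$ and obeys the bounds above. Thus $v_i^-$ has uniformly sub-Gaussian tails and $\mathbb E\hat u_i^2=O(1)$.

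Moreover $\frac1p\sum_i\ell_c^*(\hat u_i)\le-\frac1p\sum_i\hat u_i\hat v_i$, which is bounded above in probability, and $\ell_c^*$ is bounded below. We may therefore restrict to

$$
\|\mathbf w\|\le D,\quad |b'|\le D,\quad \|\mathbf u_c\|\le D\sqrt p,\quad \sum_{i\in\mathcal C_c}\ell_c^*(u_i)\le Dp .
$$

These sets are convex and compact, and $\psi$ is continuous on them. They contain the saddle point with probability arbitrarily close to one when $D$ is large.

*2) Analysis of $\mathcal A$.* Take a solution of the system and put $u_i^\circ=u_c(g_i)$. By the law of large numbers, $\mathcal A(\mathbf w^\circ,b,\mathbf u^\circ)$ converges to a constant $V$. All $o(1)$ terms below hold in probability, uniformly on the compact sets.

By (5), $\mathcal A(\mathbf w,b',\mathbf u^\circ)$ equals, up to a constant and $o(1)$,

$$
\tfrac12\|\mathbf w\|^2-s\boldsymbol\mu^T\mathbf w+\sum_c\big(\sigma_c\alpha_c\|\mathbf w\|_c-p^{-1/2}\beta_c\mathbf h_c^T\boldsymbol\Sigma_c^{1/2}\mathbf w\big).
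$$

This function is strongly convex, with gradient $o(1)$ at $\mathbf w^\circ$. Thus

$$
\mathcal A(\mathbf w,b',\mathbf u^\circ)\ge V+\tfrac12\|\mathbf w-\mathbf w^\circ\|^2-o(1). \tag{9}
$$

Likewise, $\mathcal A(\mathbf w^\circ,b,\mathbf u)$ equals, up to a constant and $o(1)$,

$$
\sum_c\Big(\frac1p\sum_{i\in\mathcal C_c}\big[u_i(\alpha_cg_i-m-y_cb)-\ell_c^*(u_i)\big]-t_c\beta_c\frac{\|\mathbf u_c\|}{\sqrt p}\Big). \tag{10}
$$

This function is concave, and by (4) it has a supergradient of norm $o(p^{-1/2})$ at $\mathbf u^\circ$. Hence $\max\min\mathcal A\le V+o(1)$.

To locate the intercept, define $\mathbf u^\zeta$ by (4) with $b+\zeta$ in place of $b$. Then $|u_i^\zeta-u_i^\circ|\le|\zeta|/t_c$, and Gaussian integration by parts gives

$$
-\frac1p\sum_c y_c\mathbf 1^T\mathbf u_c^\zeta\to(\sigma_0+\sigma_1)\zeta+o(\zeta).
$$

In (10), use $2\beta_c\|\mathbf u_c\|/\sqrt p\le\beta_c^2+\|\mathbf u_c\|^2/p$. The resulting lower bound is asymptotically exact at $\mathbf u^\circ$, and its version with intercept $b+\zeta$ is maximized by $\mathbf u^\zeta$. It follows that $\mathcal A(\mathbf w^\circ,b,\mathbf u^\zeta)\ge V-O(\zeta^2)-o(1)$.

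Replacing $\mathbf u^\circ$ by $\mathbf u^\zeta$ changes $\mathcal A(\mathbf w,b,\cdot)-\mathcal A(\mathbf w^\circ,b,\cdot)$ by $O(\zeta)\|\mathbf w-\mathbf w^\circ\|$. With (9), this gives

$$
\mathcal A(\mathbf w,b',\mathbf u^\zeta)\ge V+(b'-b)\big((\sigma_0+\sigma_1)\zeta+o(\zeta)\big)-O(\zeta^2)-o(1). \tag{11}
$$

Consider the set on which one of $\boldsymbol\mu^T\mathbf w$, $\|\mathbf w\|_c$, $b'$ is at distance at least $\epsilon$ from its claimed limit. By (9), and by (11) with a small $\zeta$ of the appropriate sign, the min-max of $\mathcal A$ over this set exceeds $V$ by a positive constant. By (6), the same is true for $\mathcal P$. By (6) and the minimax theorem, the overall min-max of $\mathcal P$ is at most $V+o(1)$. This proves (i).

*3) The $\eta$-system has a solution for $0<\eta\le1$.* Given $\omega=(s,\beta_0^2,\beta_1^2,\sigma_0,\sigma_1)\in[0,\infty)^5$, compute $m$, $\alpha_c$ and $t_c$. The function $b\mapsto\delta_1\mathbb Eu_1-\delta_0\mathbb Eu_0$ is strictly decreasing and changes sign. At its root, set

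$$
\Psi(\omega)=\Big(\sum_c\delta_c\mathbb Eu_c,\ (\delta_c\mathbb Eu_c^2)_c,\ (\delta_c\mathbb E[Gu_c]/\alpha_c)_c\Big).
$$

The map $\Psi$ is continuous. By Schaefer's fixed point theorem, it suffices to bound the solutions of $\omega=\lambda\Psi(\omega)$ for $0<\lambda\le1$. These solve the $\eta$-system with sizes $\lambda\delta_c$.

Write $\alpha_cG=(\alpha_c^2-\eta^2)^{1/2}G'+\eta G''$ with independent standard normals. By (4), (5) and (7), $W=\sum_c\lambda\delta_c\mathbb E[u_c(v_c+\eta G'')]$. Convexity of $\ell$ then gives

$$
W+\lambda\sum_c\delta_cC_c\mathbb E\ell(v_c)\le\lambda\sum_c\delta_cC_c\,\mathbb E\ell(\eta G). \tag{12}
$$

So $m$, $\alpha_c$ and $\mathbb E\ell(v_c)$ are bounded. We also have

$$
0\le u_c\le C_cL(m+y_cb-\alpha_cG)\quad\text{almost surely}. \tag{13}
$$

This bounds $\mathbb Eu_c$ in a class with $y_cb\ge0$, and hence in both classes by (5). By Jensen's inequality, $\mathbb Ev_c=m+y_cb+t_c\mathbb Eu_c$ is bounded below for both $c$, so $b$ is bounded. Now (13) bounds $s$, $\beta_c$ and $\sigma_c\alpha_c$. All these bounds are uniform in $\lambda$ and $\eta$. Since $\alpha_c\ge\eta$, a fixed point exists.

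*4) The limit $\eta\to0$.* If $W$ does not tend to zero, then (8) and the bounds above yield a subsequence converging to a solution with $\alpha_c>0$. The design is then regular.

Suppose that $W\to0$. Then $m,\alpha_c\to0$. Since $F_{cc}\ge t_c^2$, we have $t_c\beta_c\le\alpha_c$, so $v_c-y_cb\to0$ in $L^2$. This is impossible in both situations of (ii).

- In the symmetric admissible case, $b=0$ and $u_c\to CL(0)$ in $L^2$, by continuity of $L$ and (13). Thus $s$ has a positive limit and $\sigma_c\alpha_c\to0$, which contradicts (8).
- If $\delta<1$, the Lipschitz bound on $u_c$ gives $1-\lim\frac1p\operatorname{tr}\mathbf R=\sum_c\sigma_ct_c\le\delta$. So $\sigma_0,\sigma_1$ are bounded, and (8) gives $s\to0$. But $\mathbb Eu_c$ stays bounded away from zero in a class with $y_cb\le0$.

Finally, for a Lipschitz loss the smoothed objective differs from (1) by $O(\eta)$ uniformly. By strong convexity, the two minimizers in $\mathbf w$ are $O(\sqrt\eta)$ apart. Step 2 and $W\to0$ then give (iii). ∎

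### B. The normalized dual variable

For $\rho\in\mathbb R$ and $\theta,\tau>0$, define functions $r$ and $\xi$ of $g\in\mathbb R$ by

$$
r\in\tau L(-\xi/\theta),\qquad \xi=g-\rho-r. \tag{14}
$$

Both are non-decreasing and 1-Lipschitz, and $r(-\infty)=0$. Relation (4) is (14) with

$$
r=\frac{t_cu_c}{\alpha_c},\qquad \rho=\frac{m+y_cb}{\alpha_c},\qquad\theta=\frac1{\alpha_c},\qquad\tau=\frac{t_cC_c}{\alpha_c}.
$$

We put

$$
M=\mathbb Er(G),\quad S=\mathbb Er(G)^2,\quad P=\mathbb E[Gr(G)]=\mathbb Er'(G)\in(0,1),\quad X=\frac MP,\quad Y=\frac SP .
$$

For the hinge loss, $r(g)=\min\{(g-a)_+,d-a\}$ with $a=\rho-\theta$ and $d=a+\tau$. We call $[a,d]$ the *window*. The hard margin corresponds to $d=\infty$.

### C. Proof of Theorem 2

*1) Freezing the resolvent.* Take a solution for $(\delta,C)$ and fix $\sigma=\sigma_0+\sigma_1$ at its value there. This fixes $A$, $B$, $t$ and $F$, whose class indices we drop. Put

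$$
\hat A=\sigma A,\qquad\hat B=\sigma^2B,\qquad\vartheta=\sigma F/t .
$$

The identity $\mathbf R-\sigma\mathbf R\boldsymbol\Sigma\mathbf R=\mathbf R^2$ gives $\hat A>\hat B>0$ and $0<\vartheta<1$.

Equations (5) read $\delta P=\sigma t$, $s=\sigma\alpha X$ and $\beta_0^2+\beta_1^2=\sigma\alpha^2Y/t$. Then (3) becomes

$$
\rho=\hat AX,\qquad\hat BX^2+\vartheta Y=1. \tag{15}
$$

Let $\Gamma$ be the set of $(\rho,\theta,\tau)$ satisfying (15). Conversely, each point of $\Gamma$ solves (3)–(5) for the symmetric design

$$
\delta=\frac{\sigma t}{P},\qquad C=\frac{\tau}{\theta t}, \tag{16}
$$

whose limiting error is $Q(\hat AX)$. On $\Gamma$ we have $0<X<\bar X:=\hat B^{-1/2}$. We will move along $\Gamma$ so that $X$ increases to $\bar X$.

*2) $X$ is a local coordinate on $\Gamma$.* By (15),

$$
-\mathbb E[r\xi]=\rho M+S-P=P\big((\hat A-\hat B)X^2+(1-\vartheta)Y\big)>0. \tag{17}
$$

Lemma 9 therefore shows that $\partial(X,Y)/\partial(\theta,\tau)$ is invertible at every point of $\Gamma$. By (15), a prescribed value of $X$ prescribes $\rho$ and $Y$. The implicit function theorem shows that $X:\Gamma\to(0,\bar X)$ is a local homeomorphism.

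*3) The hard margin is the only way to leave $\Gamma$.* For the windows $[a,\infty)$, both $X$ and $Y=X\cdot S/M$ decrease strictly in $a$ by Lemma 11, from $\infty$ to $0$. Exactly one such window satisfies $\hat BX^2+\vartheta Y=1$. Let $X_H$ be its value of $X$.

Take points of $\Gamma$ with $X_k\to X_*\in[0,\bar X)$. We claim that $X_*>0$ and that, unless $X_*=X_H$, a subsequence converges in $\Gamma$.

The ratio $S_k/M_k=Y_k/X_k$ is bounded away from zero. By Lemma 10, so is $M_k=X_kP_k$. Hence $X_*>0$ and $P_k$ is bounded away from zero. The functions $r_k$ are 1-Lipschitz with bounded means, so along a subsequence they converge locally uniformly to some $r_*$. The moments $M,S,P$ converge too, and $r_*$ is not constant because $\lim P_k>0$. The functions $\xi_k$ converge to some $\xi_*$.

Convexity gives $vL(v)\le\ell(0)$, so $-\mathbb E[r\xi]\le\theta\tau\ell(0)$. By (17), $\theta_k\tau_k$ is bounded away from zero. After passing to a further subsequence, there are two cases.

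*Case 1: $\tau_k\to\tau_*<\infty$.* If $\theta_k\to\infty$ along a subsequence, then (14) and the continuity of $L$ at $0$ give $r_*\equiv\tau_*L(0)$, which is impossible. So $\theta_k$ is bounded. Both $\theta_k$ and $\tau_k$ then stay in a compact subset of $(0,\infty)$, and a subsequence converges in $\Gamma$.

*Case 2: $\tau_k\to\infty$.* Fix $g<g'$ with $r_*(g)>0$. Put $v_k=-\xi_k(g)/\theta_k$ and $v_k'=-\xi_k(g')/\theta_k$. At both points $r_k/\tau_k$ is eventually positive and tends to zero, so $v_k$ and $v_k'$ tend to $v_{\max}>0$.

If $v_{\max}<\infty$, then $v_k/v_k'\to1$. If $v_{\max}=\infty$, the slope of the concave function $\log L$ is eventually below a negative constant. As $L(v_k')/L(v_k)=r_k(g')/r_k(g)$ is bounded, so is $v_k-v_k'$, and again $v_k/v_k'\to1$.

Hence $\xi_*(g)=\xi_*(g')$. So $g-r_*(g)$ is constant on $\{r_*>0\}$, which means that $r_*(g)=(g-a)_+$ for some $a$. Passing to the limit in (15) gives $X_*=X_H$. The claim is proved.

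*4) Concluding.* Over each of the intervals $(0,X_H)$ and $(X_H,\bar X)$, the map $X:\Gamma\to(0,\bar X)$ is a proper local homeomorphism. Over each of them it is therefore a covering map, or its preimage is empty.

By Step 3, $X$ is bounded away from zero on $\Gamma$, so the preimage of $(0,X_H)$ is empty. The image of $\Gamma$ is open, so it also omits $X_H$. The starting point thus has $X=X_0\in(X_H,\bar X)$, and the interval $[X_0,\bar X)$ lifts to a continuous path in $\Gamma$ from that point.

Along this path, $M^2\le S$ gives $P\le Y/X^2$, which tends to zero as $X\to\bar X$. By (16), the sample size varies continuously from $\delta$ to $\infty$. It equals $\delta'$ at some $X'>X_0$. The corresponding design has error $Q(\hat AX')<Q(\hat AX_0)$. ∎

### D. Proof of Theorem 4

Fix $\sigma_0,\sigma_1$ at their values for the given design. Put $\nu_c=\beta_c^2/s^2$ and

$$
q_c(\nu)=\Big(B_c+\sum_jF_{cj}\nu_j\Big)^{1/2}.
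$$

Then $\alpha_c=sq_c$ and $\rho_c=A/q_c$. Let $N(P,X)$ be the value of $PS/M^2$ for the finite window with given $P$ and $X$, as in Lemma 11. Equations (5) are equivalent to

$$
P_c=\frac{\sigma_ct_c}{\delta_c},\qquad X_c=\frac1{2\sigma_cq_c(\nu)},\qquad\nu_c=\frac{N(P_c,X_c)}{4\sigma_ct_c}. \tag{18}
$$

These equations do not involve $s$. Relation (4) says that the windows satisfy

$$
s(A-q_ca_c)+y_cb=1,\qquad C_c=\frac{sq_c(d_c-a_c)}{t_c}. \tag{19}
$$

Let $P_c'=\sigma_ct_c/\delta_c'\le P_c$. On the box $[0,\nu_0]\times[0,\nu_1]$, define

$$
T_c(\tilde\nu)=\frac1{4\sigma_ct_c}\,N\Big(P_c',\frac1{2\sigma_cq_c(\tilde\nu)}\Big).
$$

The second argument of $N$ is at least $X_c$. By Lemma 11(iv), $T$ is well defined and continuous, and it maps the box into itself. Brouwer's theorem gives a fixed point $\nu'$, with $\nu_c'<\nu_c$ whenever $\delta_c'>\delta_c$. All $F_{cj}$ are positive, so $q_c':=q_c(\nu')<q_c(\nu)$ for both classes.

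The new windows $[a_c',d_c']$ solve (18). It remains to solve (19) with $s'>0$. Adding its first equation over the two classes, we need $\sum_c(A-q_c'a_c')>0$.

For any window, $P-S=\mathbb E[r(G-r)]\ge aM$. By (18),

$$
\sigma_cq_c'^2-t_c\nu_c'=\frac{q_c'(P_c'-S_c')}{2M_c'}\ge\frac{q_c'a_c'}2 .
$$

Therefore

$$
\frac12\sum_c(A-q_c'a_c')\ge A+\sum_c\big(t_c\nu_c'-\sigma_cq_c'^2\big).
$$

The right-hand side is (7) with $s=1$, $\beta_c^2=\nu_c'$ and $\eta=0$, so it is positive by (8). Thus (19) determines $s'>0$, $b'$ and positive costs $C_c'$. The new design is regular, and $\rho_c'=A/q_c'>\rho_c$. ∎

### E. Proof of Theorem 6

Here $t=1/(1+\sigma)=1-\delta P$, and (15)–(16) become

$$
\rho=\mu^2\delta M,\qquad\mu^2\delta^2M^2+\delta S=1,\qquad C=\frac{\tau}{\theta(1-\delta P)}. \tag{20}
$$

Conversely, any solution of (20) with $\delta P<1$ solves the system. From (20),

$$
\frac SM=\frac{\mu^2-\rho^2}{\rho},\qquad\frac S{M^2}=\frac{\delta\mu^2(\mu^2-\rho^2)}{\rho^2}. \tag{21}
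$$

Since $S>M^2$, we have $\rho<\bar\rho(\delta):=\mu^2\sqrt{\delta/(1+\delta\mu^2)}$.

*(i)* Fix $\delta$. By strong convexity, the solutions of (1) at costs $C$ and $C'$ satisfy $\|\hat{\mathbf w}-\hat{\mathbf w}'\|^2\le|C-C'|\,\ell(0)(n_0+n_1)/p$. So $\rho$ and $\theta$ are continuous in $C$. So is $\tau$, because it solves $\delta S=1-\rho^2/\mu^2$ and $\partial S/\partial\tau>0$ by (24).

By Lemma 9 and (17), the map $(\rho,\theta,\tau)\mapsto(\rho,M,S)$ is locally injective. By (20), $\rho$ determines $M$ and $S$, while $(\rho,\theta,\tau)$ determines $C$. Thus $C\mapsto\rho$ is continuous and locally injective, hence strictly monotone.

As $C\to0$, inequalities (12) with $\eta=0$ and (13) give $v_c\to0$ and $u_c/C\to L(0)$ in $L^2$. So $S/M^2\to1$, and $\rho$ tends to its upper bound $\bar\rho(\delta)$. Therefore $\rho$ is strictly decreasing in $C$.

*(ii)* Let $\rho$ and $[a,d]$ belong to $(\delta,C)$, and let $\tilde\delta<\delta$. We must show that $\rho(\tilde\delta,C)<\rho$. This is immediate if $\bar\rho(\tilde\delta)\le\rho$, so assume otherwise.

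Keep $\rho$ and $S/M$ fixed, and decrease $a$. By Lemma 11(iii), this determines $d$ continuously, and the length $\tau=d-a$ decreases. Define the sample size and the cost by (20).

Both endpoints decrease, so $X$ increases by Lemma 11(i). Hence $\delta P=\rho/(\mu^2X)$ decreases and remains below one. Also $\theta=\rho-a$ increases. By (20), the cost decreases.

As $a\to-\infty$, we have $S/M^2\to1$. By (21), the sample size tends to the value at which $\bar\rho=\rho$, which is below $\tilde\delta$. So $\rho(\tilde\delta,\tilde C)=\rho$ for some $\tilde C<C$. Part (i) now gives $\rho(\tilde\delta,C)<\rho$.

*(iii)* For balanced classes, [1, Theorem 2] states that the hard-margin intercept tends to zero. It also states that the limiting norm $q$ is the value for which

$$
\min_{0\le z\le1}\Big\{\big(\delta\,\mathbb E(G+1/q-z\mu)_+^2\big)^{1/2}-(1-z^2)^{1/2}\Big\}=0,
$$

and that the limiting cosine with $\boldsymbol\mu$ is the minimizer $z$. The derivative in $z$ is negative at $0$ and tends to $+\infty$ at $1$, so the minimizer is interior. The value and stationarity conditions are then the first two equations of (20), with $\rho=z\mu$ and window $[a_H,\infty)$, where $a_H=\rho-1/q$.

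Both $M$ and $S$ decrease in $a$ and increase in $d$. The second equation of (20) therefore shows that $a_H$ increases strictly with $\delta$. Then $S/M$ decreases by Lemma 11(iii), and $\rho$ increases by (21).

At fixed $\delta$, the same equation shows that a soft-margin window $[a,d]$ has $a<a_H$. Its value of $S/M^2$ is smaller by Lemma 11(ii), so its $\rho$ is larger by (21). ∎

### F. Proof of Proposition 7

*(a)* Let $\mathbf e$ be a unit vector, $\boldsymbol\mu=k\mathbf e$ and $\boldsymbol\Sigma=\mathbf I+(k^2-1)\mathbf e\mathbf e^T$. Then

$$
\hat A=\frac{\sigma k^2}{1+\sigma k^2},\qquad\hat B=\hat A^2,\qquad\vartheta=\frac\sigma{1+\sigma}=\delta P .
$$

So (15) gives $\rho^2=1-\delta S$ and $M=\rho P/\hat A\le1+1/(\delta k^2)$. The Gaussian Poincaré inequality gives $S\le M^2+1$. At $\delta=k^{-2}$ we obtain $\rho^2\ge1-5/k^2$.

Now take $\delta=1/2$, and suppose that $\rho\to1$ along a sequence $k\to\infty$. Then $S\to0$. Since $a=\rho-\theta<1$, this forces $\tau\to0$. As $\tau=C\theta(1-\delta P)\ge C\theta/2$, we get $\theta\to0$. The window shrinks to the point $1$, and $X\to\Lambda(1)<1$. This contradicts $X=\rho/\hat A\ge\rho$. For large $k$, the error at $\delta=k^{-2}$ is therefore smaller than at $\delta=1/2$.

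*(b), (c)* For $\delta<1$ the design is regular and $\rho_0=\rho_1>0$. This gives the first assertion of each part.

For the second assertions, consider an empirical average of fixed, class-dependent Lipschitz functions of $\mathbf w^T\mathbf x_i+b'$. By symmetrization, contraction and Gaussian concentration, it is within $O(\delta^{-1/2})$ of its mean, uniformly on $\|\mathbf w\|^2+b'^2=1$, with probability tending to one. If the functions are positively homogeneous and the mean is bounded below by a positive constant on this sphere, then for large $\delta$ the average is non-negative for all $(\mathbf w,b')$.

In (b), write the intercept as $1+b'$ and put $f_i=\mathbf w^T\mathbf x_i+b'$. The total loss exceeds its value at $(\mathbf 0,1)$ by at least

$$
\sum_{\mathcal C_1}(-f_i)_++\sum_{\mathcal C_0}f_i .
$$

At $\mu=0$, the mean per sample is $(\pi_1-\pi_0)\mathbb E(-f)_++\pi_0\mathbb Ef_+$ with $f\sim\mathcal N(b',\|\mathbf w\|^2)$. This is bounded away from zero on the sphere, and it remains so for small $\mu$. Hence $(\mathbf 0,1)$ minimizes the loss, and $\hat{\mathbf w}=\mathbf 0$ for every cost.

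In (c), use $\ell(v)-\ell(0)\ge H(-v)_+-v$. On the sphere, the margin $v$ has $\mathbb Ev\le\|\boldsymbol\mu\|+o(1)$, and $\mathbb E(-v)_+$ is bounded below by a positive constant depending only on $\mu$. For large $H$, the same argument shows that $(\mathbf 0,0)$ minimizes the loss. ∎

### G. Main differences with the analysis of ridge regression

Comparing sample sizes at a fixed effective regularization is an idea from the study of ridge regression [6]. For a quadratic loss, $r$ is affine and the comparison can be computed directly.

For a margin loss, the noise level in $\mathbf w^\circ$ is $S/(\delta M^2)$. The factor $S/M^2$ measures how unevenly the samples are weighted, and it can grow with $\delta$. Lemma 9 shows that the solution curve nevertheless cannot turn back in the signal-to-noise coordinate. Section V-C then shows that it can end only at the hard margin or at infinite sample size.

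## VI. Conclusion

For two balanced Gaussian classes with a general common covariance, optimal regularization makes the limiting learning curves of the SVM, logistic regression and the exponential-loss classifier monotone. With class costs and a tuned threshold, the SVM also benefits from extra samples of either class when sizes and covariances differ.

The results concern the proportional limit with fixed costs. We have not proved monotonicity at finite $p$, and we do not know whether Theorem 4 holds for losses other than the hinge.

## Appendix: Technical Lemmas

We write $K=r'$ and $\bar K=1-K=\xi'$. Since $r(-\infty)=0$, integration by parts gives

$$
M=\int KQ,\qquad\frac S2=\int KrQ. \tag{22}
$$

Let $\mathbb E_0,\mathbb E_1,\mathbb E_2$ denote expectations under the densities proportional to $r\varphi$, $K\varphi$ and $\bar Kr\varphi$. The last function is not null, because $L$ is positive on a half-line. Put

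$$
r_j=\mathbb E_jr,\qquad\xi_j=\mathbb E_j\xi,\qquad\bar r=\frac S{2M},\qquad\bar\xi=\xi_0+\bar r .
$$

The first lemma does not use log-concavity of $L$.

**Lemma 8.** *We have $\xi_2\le\bar\xi$.*

*Proof.* For $z\in\mathbb R$, let $U_+=\mathbb E[r;G>z]$ and $U_-=\mathbb E[r;G\le z]$. Define $V_\pm$ in the same way, with $Kr$ in place of $r$. We have

$$
\xi(G)-\xi_0=\int\bar K(z)\big(\mathbf 1_{\{G>z\}}-U_+/M\big)\,dz .
$$

Since $\mathbb E[r(\xi-\xi_0)]=0$,

$$
\mathbb E[\bar Kr(\xi-\xi_0)]=-\mathbb E[Kr(\xi-\xi_0)]=\frac1M\int\bar K\,(V_-U_+-V_+U_-)\,dz .
$$

We must bound this by $\bar r\int\bar Kr\varphi$. It suffices to prove, for each $z$,

$$
V_-U_+-V_+U_-\le r(z)\varphi(z)\frac S2. \tag{23}
$$

Outside expectations and integrals, evaluate $r,\varphi,Q,\Lambda$ at $z$, and put $I=\int_z^\infty KQ$. Integration by parts and the monotonicity of $r$ and $\Lambda$ give

$$
U_+=rQ+I,\qquad V_+\ge\frac{rI}\Lambda,\qquad\frac S2\ge\Lambda V_-+rI .
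$$

Another integration by parts, together with $z<1/\Lambda$, gives

$$
V_-\le r\,\mathbb E[K;G\le z]=r\big(r\varphi+\mathbb E[Gr;G\le z]\big)\le r^2\varphi+\frac{rU_-}\Lambda .
$$

Therefore

$$
V_-U_+-V_+U_-\le rQV_-+I\Big(V_--\frac{rU_-}\Lambda\Big)\le r\varphi\,(\Lambda V_-+rI)\le r\varphi\,\frac S2 .
$$

This is (23). ∎

**Lemma 9.** *Let the loss be admissible. Then $M,S,P$ are $C^1$ functions of $(\rho,\theta,\tau)$. At every point where $\mathbb E[r\xi]<0$, the matrices $\partial(X,Y)/\partial(\theta,\tau)$ and $\partial(M,S)/\partial(\theta,\tau)$ are invertible.*

*Proof.* Let $L^{-1}$ be the generalized inverse of $L$, and put $\gamma(l)=\rho+\tau l-\theta L^{-1}(l)$. By (22),

$$
(M,S,P)=\tau\int_0^{L(-\infty)}\big(Q(\gamma),\,2\tau l\,Q(\gamma),\,\varphi(\gamma)\big)\,dl .
$$

This is $C^1$ by dominated convergence.

The graph of $r$ is the image of the graph of $L$ under $(v,l)\mapsto(\rho-\theta v+\tau l,\tau l)$. Differentiating this map gives, wherever $r'$ exists,

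$$
\theta\,\partial_\theta r=-K\xi,\qquad\tau\,\partial_\tau r=\bar Kr. \tag{24}
$$

The difference quotients grow at most linearly in $|g|$, so we may differentiate under expectations.

*Orderings.* Since $\log L$ is concave, the curve $g\mapsto(\xi,\log r)$ is concave on $\{r>0\}$. It may start with a vertical segment and end with a horizontal one. Hence $\bar Kr/K$ is non-decreasing, with values in $[0,\infty]$. So is $r/K=r+\bar Kr/K$.

The laws defining $\mathbb E_2$ and $\mathbb E_0$ thus dominate the law defining $\mathbb E_1$ in likelihood ratio. Also, by (22), $\bar r=\mathbb E_1[r\Lambda]/\mathbb E_1\Lambda<r_1$. Together with Lemma 8 and the hypothesis $\xi_0<0$, this gives

$$
\bar r<r_1\le r_2,\qquad\xi_1\le\xi_2\le\bar\xi,\qquad\xi_1\le\xi_0<0,\qquad\xi_1<\bar\xi. \tag{25}
$$

Moreover $\operatorname{Cov}_1(\xi,r)\ge0$. Under $\mathbb E_1$, the variable $r$ has no atoms, and the law of $-\xi/\theta$ is equivalent to the measure $-dL$. There are therefore two possibilities:

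- $\operatorname{Var}_1\xi>0$ and $\operatorname{Cov}_1(\xi,r)>0$;
- $L$ consists of a single step, in which case $r_2=\max r>r_1$.

*First Jacobian.* We may replace $(X,Y)$ by the equivalent coordinates $(S/M,P/M)$. Note that $G-P/M=(\xi-\bar\xi)+(r-\bar r)$. Under a variation $\dot r$, the two coordinates therefore change by

$$
\frac2M\,\mathbb E[(r-\bar r)\dot r]\qquad\text{and}\qquad\frac1M\,\mathbb E\big[\big((\xi-\bar\xi)+(r-\bar r)\big)\dot r\big].
$$

By (24), the determinant is a non-zero multiple of

$$
\Delta=\mathbb E_1[\xi(\xi-\bar\xi)]\,(r_2-\bar r)-\mathbb E_1[\xi(r-\bar r)]\,(\xi_2-\bar\xi).
$$

Expanding the two expectations,

$$
\begin{aligned}
\Delta={}&\operatorname{Var}_1(\xi)\,(r_2-\bar r)+\operatorname{Cov}_1(\xi,r)\,(\bar\xi-\xi_2)\\
&+|\xi_1|\big[(\bar\xi-\xi_1)(r_2-r_1)+(\xi_2-\xi_1)(r_1-\bar r)\big].
\end{aligned}
$$

By (25), every term is non-negative. The first term is positive in the first possibility, and the last is positive in the second. So $\Delta>0$.

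*Second Jacobian.* By (24), its determinant is a non-zero multiple of

$$
\mathbb E_1[\xi r]-\xi_1r_2=\operatorname{Cov}_1(\xi,r)+|\xi_1|(r_2-r_1).
$$

This is positive in both possibilities. ∎

**Lemma 10.** *Let $r_k\ge0$ be non-decreasing 1-Lipschitz functions with $0<M_k\to0$. Then $S_k/M_k\to0$.*

*Proof.* Write $\{r>z\}=\{G>\gamma_z\}$. The Lipschitz property gives

$$
\mathbb E(r-z)_+\le\mathbb E(G-\gamma_z)_+\le\Lambda(\gamma_z)\,\mathbb P[r>z].
$$

Hence, for $\epsilon>0$,

$$
\frac S2=\int_0^\infty\mathbb E(r-z)_+\,dz\le\big(\epsilon+\Lambda(\gamma_\epsilon)\big)M .
$$

Since $Q(\gamma_\epsilon)\le M/\epsilon\to0$, we have $\Lambda(\gamma_\epsilon)\to0$. Finally let $\epsilon\to0$. ∎

**Lemma 11.** *For windows $[a,d]$ with $a<d\le\infty$:*

*(i) $X$ is strictly decreasing in $a$ and in $d$.*

*(ii) $S/M^2$ is strictly increasing in $a$ and in $d$.*

*(iii) $S/M$ is strictly increasing in the length $d-a$ at fixed $a$, and strictly decreasing in $a$ at fixed length.*

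*(iv) Suppose that a finite window has parameters $(P,X)$, and let $0<P'\le P$ and $X'\ge X$. Then exactly one finite window has parameters $(P',X')$, and it depends continuously on $X'$. The quantity $N=PS/M^2$ satisfies $N(P',X')\le N(P,X)$, with strict inequality if $P'<P$.*

*Proof.* (i) The ratio $X$ is the $\varphi$-weighted average of $\Lambda$ over $[a,d]$.

(ii) From $M=\int_a^dQ$ and $S=2\int_a^d(z-a)Q(z)\,dz$,

$$
\partial_a\frac S{M^2}=\frac{2\big(SQ(a)-M^2\big)}{M^3},\qquad\partial_d\frac S{M^2}=\frac{2Q(d)\big((d-a)M-S\big)}{M^3}.
$$

The first is positive by the Cauchy–Schwarz inequality, and the second because $r\le d-a$.

(iii) The ratio $S/(2M)$ is the mean of the density proportional to $Q(a+z)$ on $[0,d-a]$. It increases with the length. Since $Q$ is strictly log-concave, this density decreases in likelihood ratio as $a$ increases.

(iv) The windows of mass $P$ form a continuous one-parameter family in which both endpoints move in the same direction. By (i), as they move to the right, $X$ decreases strictly from $\infty$ to its value at $[Q^{-1}(P),\infty)$. This last value increases with $P$. Existence, uniqueness and continuity follow.

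First pass from $(P,X)$ to $(P',X)$. By (i), two windows with the same $X$ are nested, and the one with smaller mass is the inner one. By (iii), $N=(S/M)/X$ decreases, strictly if $P'<P$.

Then pass from $(P',X)$ to $(P',X')$. Neither endpoint moves to the right, so $N=P'S/M^2$ does not increase, by (ii). ∎
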